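# BLIND SOURCE SEPARATION WITH SIDE INFORMATION: $d+1$ MEASUREMENTS PRESERVE IDENTIFIABILITY OF DIVERSE PIECEWISE SMOOTH SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many compressive measurements are needed to de-mix independent sources with side information when their distributions are unknown and no unmixed example is available. We consider mixtures that, given the side information, are piecewise smooth functions of $d$ arbitrarily distributed latent variables. We assume that their tangent spaces are diverse, which holds if no subspace of a certain dimension, polynomial in $d$, meets more than half of them. We prove that, for almost every matrix with $d+1$ rows, every decomposition of the compressed mixture into independent sources is the projection of a decomposition of the uncompressed one. The compressed sources can therefore be separated blindly from $d+1$ generic measurements if and only if the uncompressed sources can be separated blindly. The number $d+1$ cannot be lowered in general. Without diversity, $2d+1$ measurements suffice and $2d-2$ can be necessary. Under a separability assumption on the uncompressed signals, we show that the only obstruction is an additive component independent of the side information. We also obtain exact conditions for generic low-rank Gaussian mixtures whose classes are revealed by the side information.

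## 1. INTRODUCTION

Separating a single mixture into its constituents requires a model of the sources. Once such a model is given, the number of measurements needed is well understood. Sabetsarvestani, Renna, Kiraly and Rodrigues [1, 2] treated two sources that follow Gaussian mixture models (GMMs) jointly with their side information. If the innovation subspaces of the sources intersect trivially and have total dimension $d$, then $d$ random measurements are necessary and $d+1$ are sufficient. Thresholds governed by a dimension are also known for convex de-mixing [3], analog signal separation [4], almost surely injective compression [5, 6] and dictionaries of manifolds [7].

In all of these results the decoder knows the model. The applications that motivate them often supply only mixtures. The two sides of a painted panel, for example, cannot be X-rayed separately. This has led to self-supervised methods, both for images with side information [8] and for single-channel audio [9–11]. It also raises a basic question: can a decoder that has only ever seen mixtures work with as few measurements as a decoder that knows the model?

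Existing identifiability theory does not answer this question. Independent component analysis [12] concerns scalar sources along fixed directions. The sensing theorems of [13] learn one signal set from several measurement operators, and do not split it into sources. The closest result is that of Lachapelle et al. [14] on sums of smooth generators with $d_k$ latent variables each. It allows dependent latent variables and needs no genericity. However, it only excludes competing models that are smooth and have the same block structure, and it requires at least $d+\sum_k d_k(d_k+1)/2$ observed dimensions, where $d=\sum_k d_k$.

This paper answers the question for piecewise smooth sources, a class that contains GMMs, sparse signals and ReLU or smooth generative networks. Competing models need only be independent, centred and of finite variance. The difficulty is that compression can create spurious independent components even when it loses no information. Our main result, Theorem 2, shows that $d+1$ generic measurements create none, provided that the tangent spaces of the mixture are diverse. Theorem 3 deduces necessary and sufficient conditions for blind separation under an assumption that extends the subspace condition of [1]. Theorem 1 gives exact conditions for generic GMMs with revealed classes, and shows that neither the extra measurement nor the diversity assumption can be dropped. These are identifiability results: we give no efficient algorithm and no sample complexity.

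The proof remixes the sources of a competing model in all possible pairings and differentiates the resulting array with respect to the measurement matrix. Remixing is borrowed from [10, 11]. The use of tangent spaces is in the spirit of Terracini's lemma, and the last step resembles self-correction in linearity testing.

We use the following notation. The image of a matrix is $\mathrm{Im}(\cdot)$, equality in law is $\sim$, and the positive semidefinite order is $\preceq$. Two subspaces *meet* if they share a nonzero vector. "Almost every" (a.e.) matrix refers to Lebesgue measure. Functions are Borel, and identities between random variables hold almost surely.

## 2. PROBLEM STATEMENT

Let $(x_1,y_1)$ and $(x_2,y_2)$ be independent. The sources $x_i\in\mathbb R^n$ are centred and have finite variance, and the random vectors $y_i$ are the side information. Put $s=x_1+x_2$ and $y=(y_1,y_2)$. For one fixed matrix $\Phi\in\mathbb R^{m\times n}$, let

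$$v=\Phi s,\qquad w=(v,y_1,y_2). \tag{1}$$

As in [1], the decoder observes $w_\sigma$, which is $w$ plus independent white Gaussian noise of variance $\sigma^2$, and we let $\sigma\to0$. The goal is to recover $\Phi x_1$ and $\Phi x_2$, since components in $\ker\Phi$ cannot be learned from a single matrix without a model [13].

An *explanation* of $w$ consists of independent pairs $(a,y_1)$ and $(b,y_2)$, with $a,b$ centred and of finite variance, such that $(a+b,y_1,y_2)\sim w$. The true explanation is $a=\Phi x_1$, $b=\Phi x_2$. No amount of mixed data distinguishes two explanations. A decoder $(F_\sigma)_{\sigma>0}$ is *reliable* for an explanation if, under that explanation,

$$\lim_{\sigma\to0}\mathbb E\|F_\sigma(w_\sigma)-(a,b)\|^2=0 .$$

*Informed separation* is possible if some decoder is reliable for the true explanation. *Blind separation* is possible if a single decoder is reliable for every explanation.

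**Lemma 1.** Informed separation is possible if and only if $\Phi x_1$ is a function of $w$. Blind separation is possible if and only if, in addition, every explanation has the law of the true one.

*Proof.* Noise cannot reduce the minimum mean squared error, so the first condition is necessary. It is sufficient because a square-integrable function of $w$ can be approximated in $L^2$ by bounded continuous ones. If $F_\sigma$ is reliable for an explanation, then $(F_\sigma(w_\sigma),w_\sigma)$ converges in law to $(a,b,w)$. The law of the former does not depend on the explanation, so blind separation forces uniqueness. The converse is immediate. ∎

The sources are *piecewise smooth* if $x_i=g_{i,c_i}(y_i,z_i)$, where $c_i$ is a label from a countable set, $z_i\in\mathbb R^{d_i}$, and each $g_{i,c}$ is $C^\infty$ in its second argument. The two triples $(c_i,y_i,z_i)$ are independent and otherwise arbitrary. For a ReLU network, the label is the activation pattern. With $c=(c_1,c_2)$ and $z=(z_1,z_2)$, we have

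$$s=g_c(y,z),\qquad z\in\mathbb R^d,\qquad \mathcal T=\mathrm{Im}\,D_zg_c(y,z), \tag{2}$$

where $d=d_1+d_2$. We call $\mathcal T$ the tangent space. For the GMM of [1], it is the sum of the two innovation subspaces. Our conditions use the following notions.

- For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, let $L=33(d+1)^3/\varepsilon$ and $\eta=\varepsilon^8(2d+2)^{-13}$. The mixture is *diverse* if, for some such $\varepsilon$, there is an event $\mathcal G$ determined by $(c,y,z)$ such that, for every subspace $\mathcal K$ of dimension at most $L$,
$$\mathbb P(\mathcal G)\ge\varepsilon,\qquad \mathbb P(\mathcal G\text{ holds and }\mathcal T\text{ meets }\mathcal K)\le\eta. \tag{3}$$

- The sources are *doubly separable* if $x_1+\tilde x_1$ is a function of $(s+\tilde s,y,\tilde y)$, where tildes denote an independent copy of the model. This condition concerns only the uncompressed signals. For jointly Gaussian pairs it is the condition $\mathcal D_{x|y}=0$ of [1], namely that the innovation subspaces do not meet.

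- Source $i$ has a *free component* if $(x_i,y_i)\sim(x'+e,y_i)$, where $e$ is nonconstant and independent of $(x',y_i)$.

**Remark 2.1.** Each of the following implies diversity. The exponents have not been optimised.

(a) Every fixed subspace of dimension at most $33(d+1)^3$ meets $\mathcal T$ with probability zero.

(b) For some $\varepsilon$, every subspace of dimension at most $L/\eta=O((d+1)^{16}\varepsilon^{-9})$ meets $\mathcal T$ with probability at most $1-\varepsilon$. To see this, start from $\mathcal K_*=0$. Add to it a subspace of dimension at most $L$ whenever this raises $\mathbb P(\mathcal T\text{ meets }\mathcal K_*)$ by more than $\eta$. The process stops within $1/\eta$ steps, and $\mathcal G=\{\mathcal T\cap\mathcal K_*=0\}$ then satisfies (3).

(c) The mixture is $d$-sparse in some basis, with its support as the label, and each coordinate is active with probability at most $\eta/L$ for $\varepsilon=1$. Indeed, $\mathcal K$ projects injectively onto some $\dim\mathcal K$ coordinates, and one of these is active whenever $\mathcal T$ meets $\mathcal K$.

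## 3. BLIND SOURCE SEPARATION WITH SIDE INFORMATION

We first treat GMM sources, where the cost of not knowing the model can be computed exactly, and then general piecewise smooth sources. The proofs are in Section 4.

### 3.1. GMM Sources

Suppose that $y_1$ determines a class $j\in\{1,\dots,J_1\}$, and that given $y_1$ the source $x_1$ is Gaussian with covariance $\Sigma_j$ of rank $r_1\ge1$. Likewise, $y_2$ determines $k\in\{1,\dots,J_2\}$, and $x_2$ is conditionally Gaussian with covariance $\Lambda_k$ of rank $r_2\ge1$. Every class has positive probability. In the model of [1], the classes are revealed in this way whenever the covariances of the side information have distinct images.

**Theorem 1.** Let $\Phi$ have full row rank, and let the images of the $\Sigma_j$ and $\Lambda_k$ be drawn independently and uniformly from their Grassmann manifolds. Blind separation is possible with probability 1 if and only if

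$$m\ge r_1+r_2+1,\qquad J_1(m-r_1)\ge m,\qquad J_2(m-r_2)\ge m. \tag{4}$$

Here $d=r_1+r_2$, and informed separation needs exactly $d$ measurements. With many classes, ignorance of the model therefore costs exactly one measurement. With two classes, it can nearly double the number.

### 3.2. Piecewise Smooth Sources

The following is our main result. Its first assertion uses only the representation (2) of the mixture.

**Theorem 2.** Let the mixture be piecewise smooth with $d$ latent variables. Suppose that either (i) it is diverse and $m\ge d+1$, or (ii) $m\ge2d+1$. Then, for a.e. $\Phi$, the mixture $s$ is a function of $w$, and every explanation $(a,y_1),(b,y_2)$ of $w$ has the form

$$a=\Phi\,\alpha(a,y_1),\qquad b=\Phi\,\beta(b,y_2), \tag{5}$$

where $(\alpha,y_1),(\beta,y_2)$ is an explanation of $(s,y_1,y_2)$.

Consequently, blind separation is possible for a.e. $\Phi\in\mathbb R^{m\times n}$ if and only if it is possible without compression, that is, for $\Phi=I_n$.

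The explanation in (5) may depend on $\Phi$ in any way, and it need not be smooth or low-dimensional. Theorem 2 removes the measurement matrix from the problem, which leads to the following conditions.

**Theorem 3.** Let the sources be piecewise smooth.

(a) Suppose that they are doubly separable, and that (i) or (ii) of Theorem 2 holds. Then, for a.e. $\Phi$,

$$\text{blind separation is possible}\iff\text{neither source has a free component.}$$

(b) Suppose that $d_1,d_2\ge1$, that $z$ has a density given $(c,y)$, and that $\mathbb P(\dim\mathcal T=d)>0$. If $1\le m<d$, then even informed separation is impossible for a.e. $\Phi$.

Thus, under these assumptions and diversity, the blind problem has the same bounds, $d$ and $d+1$, that [1] obtained for a known GMM.

**Remark 3.1.** Take the sources of Section 3.1 with $J_1=J_2=J\ge2$ equally likely classes and fixed, linearly independent images. They are doubly separable. They have no free component, because its covariance would be dominated by that of every class. For a Gaussian $\Phi$, the projected images are independent and uniform, so the proof of Theorem 1 applies. For large $J$ the mixture is diverse by Remark 2.1(c), yet $m=d$ fails for a set of matrices of positive measure. For $J=2$ and $r_2=1$, condition (4) requires $m\ge2d-2$. Hence (i) is sharp, and (ii) is sharp to within three measurements.

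Theorem 2 also applies without side information and with an unknown number of sources. A nonconstant random vector is *indecomposable* if it is not distributed as a sum of two independent nonconstant vectors.

**Corollary 1.** Let $s=x_1+\dots+x_K$, with no side information, where the $x_k$ are independent, centred, of finite variance and indecomposable. Suppose that each $x_k+\tilde x_k$ is a function of $s+\tilde s$, and that $s$ has a representation (2) satisfying (i) or (ii). Then, for a.e. $\Phi$, each $x_k$ is a function of $v$, and every decomposition of the law of $v$ into finitely many independent centred summands is obtained by grouping the $\Phi x_k$. In particular, the law of $v$ determines $K$ and, up to order, the maps $v\mapsto\Phi x_k$.

**Remark 3.2.** Let $z_k\in\mathbb R^{d_k}$ be independent and atomless, with all moments finite, and put $d=\sum_kd_k$ and $L=33(d+1)^3$. Corollary 1 covers $v=\sum_k(f_k(z_k)-\mathbb Ef_k(z_k))$ for a.e. choice of polynomial maps $f_k$ into $\mathbb R^{d+1}$ of any fixed degree $D\ge2L+1$.

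To see this, let $x_k$ list the centred nonconstant monomials of $z_k$ of degree at most $D$, in separate blocks of coordinates. By Hermite interpolation, the tangent spaces of $L+1$ independent samples are linearly independent, which gives Remark 2.1(a). Next, suppose $x_k\sim\alpha+\beta$ with $\alpha,\beta$ independent, and take two independent copies of each. Any four distinct values of the monomial map are affinely independent. The identity $(\alpha_1+\beta_1)+(\alpha_2+\beta_2)=(\alpha_1+\beta_2)+(\alpha_2+\beta_1)$ therefore forces $\alpha_1=\alpha_2$ or $\beta_1=\beta_2$. These events are independent, so one has probability 1, and $x_k$ is indecomposable.

## 4. PROOFS

### 4.1. Proof of Theorem 1

Let $\bar\Sigma_j=\Phi\Sigma_j\Phi^\top$ and $\bar\Lambda_k=\Phi\Lambda_k\Phi^\top$, with images $U_j$ and $W_k$. Conditioning on $y$ shows that informed separation is possible exactly when $U_j\cap W_k=0$ for all $j,k$. With probability 1, this holds if and only if $m\ge r_1+r_2$, which we now assume. The $U_j$ and $W_k$ are independent and have positive densities on their Grassmann manifolds.

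By Cramér's theorem [15], independent summands of a Gaussian vector are Gaussian. In any explanation, $a$ given $y_1$ and $b$ given $y_2$ are therefore Gaussian. The deviations of their conditional means from the true ones are opposite, and depend on $y_1$ and $y_2$ respectively. They are thus constant, and they vanish by centring. In the same way, the conditional covariances are $\bar\Sigma_j+A$ and $\bar\Lambda_k-A$ for a constant symmetric matrix $A$. Explanations therefore correspond exactly to solutions of

$$-\bar\Sigma_j\preceq A\preceq\bar\Lambda_k\qquad\text{for all }j,k. \tag{6}$$

*Necessity.* If $J_1(m-r_1)<m$, the $U_j$ share a vector $u\neq0$, and $A=-\tau uu^\top$ solves (6) for small $\tau>0$. The third condition in (4) is symmetric.

If $m=r_1+r_2$, let $A_0=\mathrm{diag}(-I_{r_1},I_{r_2})$. With positive probability, all $U_j$ are near the span of the first $r_1$ coordinates and all $W_k$ are near the span of the others. Then $A_0$ is positive definite on each $U_j^\perp$ and negative definite on each $W_k^\perp$, so $\tau A_0$ solves (6) for small $\tau>0$.

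*Sufficiency.* Let $A$ solve (6), and let $R=\mathrm{Im}A$. Suppose that a vector $\nu$ is congruent modulo $\ker A$ both to some $\nu_1\in U_j^\perp$ and to some $\nu_2\in W_k^\perp$. Then

$$0\le\nu_1^\top(\bar\Sigma_j+A)\nu_1=\nu^\top A\nu=-\nu_2^\top(\bar\Lambda_k-A)\nu_2\le0 .$$

Hence $A\nu=(\bar\Sigma_j+A)\nu_1=0$. This shows that $(U_j^\perp+R^\perp)\cap(W_k^\perp+R^\perp)=R^\perp$. Taking orthogonal complements gives

$$\dim(U_j\cap R)+\dim(W_k\cap R)\ge\dim R\qquad\text{for all }j,k. \tag{7}$$

The complex tuples $(U_j,W_k)$ for which some $R\ne0$ satisfies (7) form a Zariski closed set, because Grassmannians are projective. If one tuple lies outside this set, its real points have measure zero. We construct such a tuple, following an idea from structural controllability [16].

Partition the coordinates into sets $I_0,I_1,I_2$ of sizes $r_0=m-r_1-r_2\ge1$, $r_1$ and $r_2$. By (4),

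$$r_1\le(J_1-1)(r_0+r_2),\qquad r_2\le(J_2-1)(r_0+r_1),$$

and in particular $J_1,J_2\ge2$. We build a forest with roots $I_0$ such that, for $i=1,2$, each element of $I_i$ has its parent outside $I_i$, and each vertex has at most $J_i-1$ children in $I_i$. Suppose that $q_1$ elements of $I_1$ and $q_2$ elements of $I_2$ have been attached. There is room for another element of $I_1$ if $q_1<(J_1-1)(r_0+q_2)$, and symmetrically for $I_2$. If neither set is exhausted, there is room for the one with the smaller $q_i$. If one is exhausted, the displayed inequalities give room for the other. So the forest can be completed.

Give the $I_1$-children of each vertex distinct marks in $\{2,\dots,J_1\}$. Let $B_j$ send each basis vector of $I_1$ with mark $j$ to its parent, and all other basis vectors to zero, so that $B_1=0$. Define $C_k$ likewise for $I_2$. Set $U_j=(I+B_j)\mathbb C^{I_1}$ and $W_k=(I+C_k)\mathbb C^{I_2}$.

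Let $R$ satisfy (7). The pair $(1,1)$ gives $R=R_1\oplus R_2$, with $R_i\subset\mathbb C^{I_i}$. The pair $(j,1)$ gives $\dim(U_j\cap R)\ge\dim R_1$. Coordinate projection maps $U_j\cap R$ injectively into $R_1$, and hence onto it. Thus $B_jR\subset R$, and similarly $C_kR\subset R$. If a vector of $R$ is nonzero at a vertex of $I_1\cup I_2$, one of these maps produces a vector of $R$ that is nonzero at its parent. Iterating, we reach $I_0$, where all vectors of $R$ vanish. Hence $R=0$. ∎

### 4.2. The Remixing Array

Fix $\Phi$ and an explanation. Take countably many copies $\xi_i=(a_i,y_{1,i})$ of its first pair, called *rows*, and countably many copies $\zeta_j=(b_j,y_{2,j})$ of its second pair, called *columns*. Take also uniform variables $\omega_{ij}$, with all of these variables independent. In the *cell* $(i,j)$, use $\omega_{ij}$ to draw $(c,z)$ from its true conditional law given $w=(a_i+b_j,y_{1,i},y_{2,j})$. Let $s_{ij}$ and $\mathcal T_{ij}$ be given by (2). Then

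$$\Phi s_{ij}=a_i+b_j. \tag{8}$$

Each cell has the true law of $(c,y,z)$, and is independent of everything built from other rows and other columns. The law of the array is invariant under permutations of the rows and of the columns.

A *rectangle* has diagonal cells $(i,j),(i',j')$ and off-diagonal cells $(i,j'),(i',j)$. Its *defect* is

$$\delta=s_{ij}+s_{i'j'}-s_{ij'}-s_{i'j}.$$

By (8), $\Phi\delta=0$. We will prove that $\delta=0$. The main tool says that the array can follow any infinitesimal change of $\Phi$ while certain cells stay fixed, although the explanation need not vary continuously with $\Phi$.

**Lemma 2.** For a.e. $\Phi$ and every explanation, the following holds almost surely. Let $E$ be a finite set of cells, and let $P\subset E$ consist of cells in distinct rows and distinct columns, called *pinned*. Let

$$G\big(\Phi,(s_e)_{e\in E},\theta\big)=0$$

be a finite system of polynomial equations with integer coefficients that holds for some real vector $\theta$. Then there is a linear map $\dot\Phi\mapsto((\dot s_e),\dot\theta)$, defined on all of $\mathbb R^{m\times n}$, that solves the linearised system, with $\dot s_e\in\mathcal T_e$ for $e\in E$ and $\dot s_e=0$ for $e\in P$.

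*Proof.* We first show the following. If $H(\Phi,u)$ is a $C^\infty$ map between Euclidean spaces, then for a.e. $\Phi$, at every zero $(\Phi,u)$, the kernel of $DH$ projects onto the space of all $\dot\Phi$.

For a set $I$ of components of $H$, let $M_I$ be the set where $H_I=0$ and $DH_I$ has full row rank. It is a smooth manifold. By Sard's theorem [17], a.e. $\Phi$ is a regular value of all the projections $M_I\to\mathbb R^{m\times n}$. At a zero $(\Phi,u)$, let $I$ index a basis of the rows of $DH$. Then $(\Phi,u)\in M_I$, and the tangent space of $M_I$ there is $\ker DH$. This proves the claim.

Now fix $E$, $P$ and $G$, for which there are countably many choices. Let $Z$ list the side information of the cells of $E$ and the vectors $s_e$ for $e\in P$. The pinned cells are independent true samples, and they are independent of the remaining rows and columns. Hence *the law of $Z$ depends neither on $\Phi$ nor on the explanation*.

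For each value of $Z$, and each choice of labels for the unpinned cells, substitute (2) for those cells in $G$. Apply the claim with $u=((z_e)_{e\in E\setminus P},\theta)$. The set of pairs $(Z,\Phi)$ for which the conclusion fails for some labels and some $u$ is a projection of a Borel set, so it is universally measurable. Its section at each $Z$ is null. By Fubini's theorem, for a.e. $\Phi$ the conclusion holds for almost every $Z$. A linear right inverse of the projection of $\ker DH$ gives the required map. ∎

From now on, $\Phi$ satisfies Lemma 2. The choice of $E$, $P$ and $G$ may depend on the realised array. We repeatedly use the fact that $\dot\Phi u$ ranges over all of $\mathbb R^m$ when $u\ne0$.

Case (ii) is now immediate. Pin the diagonal of a rectangle and differentiate $\Phi\delta=0$. Every $\dot\Phi\delta$ lies in $\Phi(\mathcal T_{ij'}+\mathcal T_{i'j})$, which has dimension at most $2d<m$. Hence $\delta=0$.

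In case (i), we use only the first $d+1$ rows of $\Phi$ and of (8). In Sections 4.3 and 4.4 we therefore write $m=d+1$. For each cell, choose a unit vector $\nu_{ij}\perp\Phi\mathcal T_{ij}$ by a fixed Borel rule. Call a cell *regular* if $\mathcal G$ holds in it.

### 4.3. Many Rectangles Have Zero Defect

Call a rectangle *good* if its defect is zero and its two off-diagonal cells are regular, with tangent spaces that do not meet.

**Lemma 3.** A rectangle is good with probability at least $p=\varepsilon^4/(32m^6)$.

*Proof.* **Step 1: a colouring.** Set aside $t=8m/\varepsilon$ *reference* rows and $t$ reference columns. For any other row $i$, let $\mathcal A_i$ be the linear space of $m\times m$ matrices that have $\nu_{ij}$ as an eigenvector for every reference column $j$. Define $\mathcal B_j$ likewise for any other column $j$, using the reference rows. A cell $(i,j)$ outside the reference rows and columns is *captured* if it is regular and $\nu_{ij}$ is an eigenvector of every matrix in $\mathcal A_i\cup\mathcal B_j$.

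In any finite family of nonzero vectors in $\mathbb R^m$, there are at most $2m$ whose being eigenvectors of a matrix forces all the others to be eigenvectors. To see this, take a basis of the span from the family. Any further vector is an eigenvector exactly when the eigenvalues agree across its support in that basis. These are linear conditions on at most $m$ eigenvalues, so at most $m$ further vectors impose all of them.

Apply this to the $t+1$ exchangeable vectors of row $i$ in the reference columns and in column $j$, and then symmetrically to column $j$. It follows that a cell is captured with probability at least

$$\varepsilon-\frac{4m}{t+1}\ge\frac\varepsilon2 .$$

The common eigenspaces of $\mathcal A_i$ are linearly independent, so there are at most $m$ of them. Number them by a Borel rule, and do the same for $\mathcal B_j$. The *colour* of a captured cell is the pair of numbers of the eigenspaces that contain $\nu_{ij}$. A rectangle is *monochromatic* if its four cells are captured and have the same colour.

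Condition on the variables $\xi$ and $\zeta$ of the reference rows and columns. Let $\bar\xi_i$ consist of $\xi_i$ and the variables $\omega_{ij}$ in the reference columns, and define $\bar\zeta_j$ likewise. Let $f_\kappa(\bar\xi_i,\bar\zeta_j)$ be the conditional probability that cell $(i,j)$ has colour $\kappa$. Two applications of the Cauchy–Schwarz inequality show that all four cells of a rectangle have colour $\kappa$ with probability at least $(\mathbb Ef_\kappa)^4$. Summing over the $m^2$ colours and removing the conditioning, Jensen's inequality gives

$$\mathbb P(\text{monochromatic})\ge m^2\Big(\frac{\varepsilon}{2m^2}\Big)^4=2p. \tag{9}$$

**Step 2: monochromatic defects span a small space.** Take $N$ rectangles on disjoint non-reference rows and columns. Consider the finite grid formed by their rows and columns together with the reference ones. Apply Lemma 2, with no pinned cells, to the equations $\Phi\delta=0$ for all rectangles of this grid. The array $\dot\Phi s_{ij}+\Phi\dot s_{ij}$ has zero defects, so

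$$\dot\Phi s_{ij}+\Phi\dot s_{ij}=\dot a_i+\dot b_j,$$

where $\dot a_i$ and $\dot b_j$ are linear in $\dot\Phi$.

Take $\dot\Phi=u\lambda^\top$, with $u\in\mathbb R^m$ and $\lambda\in\mathbb R^n$. Write $\dot a_i=A_i(\lambda)^\top u$ and $\dot b_j=B_j(\lambda)^\top u$, where the matrices are linear in $\lambda$. Taking the inner product with $\nu_{ij}$, and using that $u$ is arbitrary, we obtain

$$\big(A_i(\lambda)+B_j(\lambda)\big)\nu_{ij}=(\lambda^\top s_{ij})\,\nu_{ij}. \tag{10}$$

Restrict $\lambda$ to the subspace on which $A_i(\lambda)$ and $B_j(\lambda)$ vanish for all reference rows and columns. Its codimension is at most $2tm^2=16m^3/\varepsilon$. For such $\lambda$, (10) shows that $A_i(\lambda)\in\mathcal A_i$ and $B_j(\lambda)\in\mathcal B_j$ for the other rows and columns. On the cells of one colour, (10) then expresses $\lambda^\top s_{ij}$ as an eigenvalue that depends only on $i$ plus an eigenvalue that depends only on $j$. So $\lambda^\top\delta=0$ for every monochromatic rectangle. The defects of these rectangles therefore span at most $16m^3/\varepsilon$ dimensions, whatever $N$ is.

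**Step 3: few of these defects are nonzero.** Let $\delta_r$ range over the defects of the monochromatic rectangles among the $N$. Choose from them a basis $(\delta_q)$ of their span. Pin the diagonals of all $N$ rectangles, and apply Lemma 2 to

$$\Phi\delta_r=0,\qquad \delta_r=\sum_q\theta_{rq}\delta_q .$$

Choose $\dot\Phi$ that annihilates no nonzero $\delta_r$. Let $\mathcal K$ be the span of the vectors $\delta_q$ and $\dot\delta_q$, so that $\dim\mathcal K\le32m^3/\varepsilon$. If $\mathcal T_r'$ and $\mathcal T_r''$ are the off-diagonal tangent spaces of rectangle $r$, then

$$\dot\delta_r\in\mathcal K\cap(\mathcal T_r'+\mathcal T_r''),\qquad \Phi\dot\delta_r=-\dot\Phi\delta_r .$$

Thus every monochromatic rectangle with nonzero defect satisfies the event

$$\mathcal E_{\mathcal K}=\{\text{both off-diagonal cells are regular, and }\mathcal T'+\mathcal T''\text{ meets }\mathcal K\}.$$

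For a fixed $\mathcal K$, this event implies that $\mathcal T'$ meets $\mathcal K$ or that $\mathcal T''$ meets $\mathcal K+\mathcal T'$. The two cells are independent and $\dim(\mathcal K+\mathcal T')\le L$, so (3) gives $\mathbb P(\mathcal E_{\mathcal K})\le2\eta$.

Our $\mathcal K$ is random, so we need a uniform bound. Apart from the fixed regularity condition, the events $\mathcal E_{\mathcal K}$ form a semialgebraic family in the two Jacobian matrices. Such a family has finite VC dimension [18, Ch. 5]. Their frequencies among the $N$ independent rectangles therefore converge to their probabilities uniformly in $\mathcal K$ [19]. Taking expectations and letting $N\to\infty$ gives

$$\mathbb P(\text{monochromatic and }\delta\ne0)\le2\eta .$$

Finally, by (3), the off-diagonal cells are regular with tangent spaces that meet with probability at most $\eta$. With (9), this gives $\mathbb P(\text{good})\ge2p-3\eta\ge p$. ∎

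### 4.4. Every Rectangle Has Zero Defect

Fix a target rectangle with rows $h_1,h_2$ and columns $k_1,k_2$. Take further rows and columns numbered $0,1,2,\dots$. Call an index $i\ge1$ *good* if the rectangle with diagonal $(0,0),(i,i)$ is good.

Suppose that $i$ is good, that these two cells are pinned, and that the equation $s_{00}+s_{ii}=s_{i0}+s_{0i}$ is included in Lemma 2. Then $\dot s_{i0}+\dot s_{0i}=0$. Since $\mathcal T_{i0}$ and $\mathcal T_{0i}$ do not meet,

$$\dot s_{i0}=\dot s_{0i}=0. \tag{11}$$

For a target column $k$ and a target row $h$, define

$$\gamma_i^k=s_{ik}-s_{i0},\qquad \rho_i^h=s_{hi}-s_{0i}.$$

By (8), $\Phi\gamma_i^k=b_k-b_0$ and $\Phi\rho_i^h=a_h-a_0$ for all $i$.

**Step 1: $\gamma_i^k$ takes at most $m$ values over good $i$.** Take any $m+1$ good indices, and pin $(0,0)$ and their cells $(i,i)$. Include the equations that give (11), and those stating that the vectors $\Phi\gamma_i^k$ are equal. Then $\dot\Phi\gamma_i^k+\Phi\dot s_{ik}$ does not depend on $i$. As in (10), for each $\lambda$ there is a single $m\times m$ matrix $B(\lambda)$ with

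$$B(\lambda)\nu_{ik}=(\lambda^\top\gamma_i^k)\,\nu_{ik}$$

for all these $i$. If the $m+1$ vectors $\gamma_i^k$ were distinct, a suitable $\lambda$ would give $B(\lambda)$ more than $m$ eigenvalues. The same argument applies to $\rho_i^h$.

**Step 2: witnesses determine the target cells.** A pair $(i,i')$ of distinct good indices is a *witness for column $k$* if

$$\gamma_i^k=\gamma_{i'}^k\quad\text{and}\quad\mathcal T_{i0}\cap\mathcal T_{i'k}=0.$$

A pair $(j,j')$ of distinct good indices is a *witness for row $h$* if $\rho_j^h=\rho_{j'}^h$ and $\mathcal T_{0j}\cap\mathcal T_{hj'}=0$. We claim that, given such witnesses with $i,i',j,j'$ distinct,

$$s_{hk}=s_{00}+\gamma_i^k+\rho_j^h. \tag{12}$$

Let $\Delta$ be the left side minus the right side, so that $\Phi\Delta=0$. Pin the five cells

$$(0,0),\quad(i',i'),\quad(j',j'),\quad(i,k),\quad(h,j),$$

which lie in distinct rows and columns. Apply Lemma 2 to $\Phi\Delta=0$, the two witness equations, and the equations that give (11) for $i'$ and $j'$.

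Since $\dot s_{ik}=0$ and $\dot s_{i'0}=0$, the equation $\gamma_i^k=\gamma_{i'}^k$ gives $-\dot s_{i0}=\dot s_{i'k}$. This vector lies in $\mathcal T_{i0}\cap\mathcal T_{i'k}=0$, so $\dot\gamma_i^k=0$. Similarly, $\dot\rho_j^h=0$. Therefore

$$\dot\Phi\Delta=-\Phi\dot s_{hk}\in\Phi\mathcal T_{hk}$$

for every $\dot\Phi$. The right side is a proper subspace of $\mathbb R^m$, so $\Delta=0$. This proves (12).

Consequently, if $h_1,h_2,k_1,k_2$ have witnesses on disjoint indices, the target rectangle has zero defect.

**Step 3: witnesses exist.** Let $\mathcal F_0$ be generated by the variables $\xi,\zeta,\omega$ of the target rectangle. Let $\mathcal F$ be generated by these and by the variables of cell $(0,0)$. Given $\mathcal F$, the data attached to the indices $i\ge1$ are i.i.d. The variable $p_0=\mathbb P(i\text{ is good}\mid\mathcal F)$ is independent of $\mathcal F_0$, and $\mathbb Ep_0\ge p$ by Lemma 3.

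By Step 1, the conditional law of $\gamma_i^k$, restricted to the event that $i$ is good, is carried by at most $m$ points. By the Cauchy–Schwarz inequality, a pair $(i,i')$ is therefore a witness for $k$ with conditional probability at least $p_0^2/m-e_k$, where

$$e_k=\mathbb P\big((i,0)\text{ is regular and }\mathcal T_{i0}\text{ meets }\mathcal T_{i'k}\mid\mathcal F\big).$$

Cell $(i,0)$ is independent of cell $(i',k)$ and $\mathcal F_0$ jointly, so (3) gives $\mathbb E[e_k\mid\mathcal F_0]\le\eta$. Defining $e_h$ symmetrically, we obtain

$$\mathbb E\Big[\frac{p_0^2}{m}-e_{k_1}-e_{k_2}-e_{h_1}-e_{h_2}\,\Big|\,\mathcal F_0\Big]\ge\frac{p^2}m-4\eta=4\eta>0 .$$

Hence, with positive probability given $\mathcal F_0$, all four conditional witness probabilities are positive. In that case, witnesses on disjoint indices exist almost surely, and the target defect vanishes. The defect is $\mathcal F_0$-measurable, so it vanishes almost surely. ∎

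### 4.5. Proof of Theorem 2

In both cases we have shown that $s_{11}=s_{12}+s_{21}-s_{22}$. Taking the conditional expectation given $(\xi_1,\zeta_1,\omega_{11})$, and using $\mathbb Es=0$, gives

$$s_{11}=\alpha(\xi_1)+\beta(\zeta_1),\qquad \alpha=\mathbb E[s_{11}\mid\xi_1],\quad\beta=\mathbb E[s_{11}\mid\zeta_1]. \tag{13}$$

Thus $\alpha$ and $\beta$ form an explanation of $(s,y)$. By (8), now for the full matrix, $\Phi\alpha=a_1$ and $\Phi\beta=b_1$, which is (5). Equation (13) also shows that $s_{11}$ does not depend on $\omega_{11}$. The conditional law of $s$ given $w$ is therefore a point mass.

Suppose that blind separation is possible without compression. Then $\alpha$ and $\beta$ have the true laws, jointly with the side information, and hence so do $a$ and $b$. Moreover, $x_1$ is a function of $(s,y)$ and hence of $w$. Lemma 1 gives blind separation for a.e. $\Phi$.

Conversely, suppose that blind separation is possible for a.e. $\Phi$. Then $\Phi x_1$ is a function of $(s,y)$ for a.e. $\Phi$, so $x_1$ is too. Any explanation of $(s,y)$ has the same projections in law as the true one for a.e. $\Phi$. Their characteristic functions agree on a dense set, so the laws coincide. ∎

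### 4.6. Proofs of Theorem 3 and Corollary 1

*Theorem 3(a).* Double separability gives a function $H$ with

$$x_1+\tilde x_1=H(s+\tilde s,\,y_1,\tilde y_1,\,y_2,\tilde y_2). \tag{14}$$

Exchanging $(x_2,y_2)$ with $(\tilde x_2,\tilde y_2)$ preserves the joint law. So (14) also holds with the last two arguments exchanged. Freezing the copy at a typical value shows that $x_1=F(s,y)$ for some function $F$.

Take an explanation of the uncompressed mixture, and form the array $F(a_i+b_j,y_{1,i},y_{2,j})$. The diagonal cells of a rectangle are two independent true samples, and so are its off-diagonal cells. The two pairs have the same total and the same side information, up to exchanging the two values of $y_2$. By (14), the array has zero defects, and the same follows for $x_2=s-x_1$. As in (13),

$$x_k=\alpha_k(a,y_1)+\beta_k(b,y_2),\qquad a=\sum_k\alpha_k,\quad b=\sum_k\beta_k, \tag{15}$$

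with all terms centred. Here $\beta_1$ is independent of $(\alpha_1,y_1)$, and $\alpha_2$ is independent of $(\beta_2,y_2)$. If there are no free components, then $\beta_1=\alpha_2=0$, so $a=x_1$ and $b=x_2$. Blind separation is thus possible without compression, and Theorem 2 applies.

Conversely, suppose that $(x_1,y_1)\sim(x'+e,y_1)$ with $e$ free. Both summands have finite variance and may be centred. Then $(\Phi x',y_1)$ and $(\Phi(x_2+e),y_2)$ form an explanation. For a.e. $\Phi$ the vector $\Phi e$ has positive variance, so this explanation differs from the true one. The same argument applies to source 2.

*Theorem 3(b).* By Fubini's theorem, for a.e. $\Phi$ the following holds with positive probability: the map $z\mapsto v$ has rank $m$, and $z\mapsto(\Phi x_1,\Phi x_2)$ has rank $\min(m,d_1)+\min(m,d_2)>m$. On this event, $z\mapsto(v,(\Phi x_1)_l)$ is a submersion into $\mathbb R^{m+1}$ for some coordinate $l$. If $\Phi x_1$ were a function of $(v,y)$, then given $(c,y)$ this vector would lie on a graph, which is a null set. The preimage of a null set under a submersion is null, which contradicts the existence of a density for $z$. ∎

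*Corollary 1.* Freezing the copy as above and using Theorem 2, each $x_k$ is a function of $v$. Let $v=a_1+\dots+a_M$ with independent centred summands, and define the $x_k$ from $v$. Apply (5) to the explanation $(a_l,\,v-a_l)$, and then the argument for (15) to each source. We obtain $x_k=\alpha_k+\beta_k$ and $a_l=\Phi\sum_k\alpha_k$, where $\alpha_k$ is a function of $a_l$ and $\beta_k$ is a function of $v-a_l$.

By indecomposability, $\alpha_k$ is either $0$ or $x_k$. Hence $a_l=\sum_{k\in I_l}\Phi x_k$ for some set $I_l$, and $x_k$ is a function of $a_l$ for $k\in I_l$. The sets $I_l$ are disjoint, because the $a_l$ are independent and the $x_k$ are nonconstant. They cover all indices, because the variances of the $a_l$ sum to that of $v$ and each $\Phi x_k$ has positive variance for a.e. $\Phi$. The true decomposition is therefore the unique one with the largest number of nonconstant summands. ∎

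## 5. CONCLUSION

We have shown that, for diverse piecewise smooth mixtures with $d$ latent variables, $d+1$ generic measurements create no spurious decomposition into independent sources. Whenever such sources can be separated blindly without compression, their compressed versions can be separated blindly from $d+1$ measurements. If the latent variables have a density and the tangent space has full dimension, this is at most one more than a decoder that knows the model needs. The exact conditions for GMM sources show that both the extra measurement and some diversity are needed in general. It remains open to find the optimal quantitative form of the diversity condition, to bound the number of training mixtures, and to reach the threshold with an efficient algorithm.

## 6. REFERENCES

[1] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. R. D. Rodrigues, "Source separation in the presence of side information: Necessary and sufficient conditions for reliable de-mixing," in *IEEE GlobalSIP*, 2018.

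[2] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. R. D. Rodrigues, "Source separation with side information based on Gaussian mixture models with application in art investigation," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[3] M. B. McCoy and J. A. Tropp, "The achievable performance of convex demixing," arXiv:1309.7478, 2013.

[4] D. Stotz, E. Riegler, E. Agustsson, and H. Bölcskei, "Almost lossless analog signal separation and probabilistic uncertainty relations," *IEEE Transactions on Information Theory*, vol. 63, 2017.

[5] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler, "Lossless analog compression," *IEEE Transactions on Information Theory*, vol. 65, 2019.

[6] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[7] "Are feature discovery algorithms geometrically biased?," arXiv:2612.35140, 2026.

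[8] W. Pu, B. Sober, N. Daly, C. Zhou, Z. Sabetsarvestani, C. Higgitt, I. Daubechies, and M. R. D. Rodrigues, "Image separation with side information: A connected auto-encoders based approach," *IEEE Transactions on Image Processing*, vol. 32, 2023.

[9] S. Wisdom et al., "Unsupervised sound separation using mixture invariant training," in *NeurIPS*, 2020.

[10] E. Tzinis et al., "RemixIT: Continual self-training of speech enhancement models via bootstrapped remixing," arXiv:2202.08862, 2022.

[11] H. Li, R. Scheibler, E. Tzinis, M. Shannon, A. Doucet, and J. R. Hershey, "SURF: Separation via unsupervised remixing flow," in *ICML*, 2026.

[12] P. Comon, "Independent component analysis, a new concept?," *Signal Processing*, vol. 36, 1994.

[13] J. Tachella, D. Chen, and M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *Journal of Machine Learning Research*, vol. 24, 2023.

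[14] S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien, "Additive decoders for latent variables identification and Cartesian-product extrapolation," in *NeurIPS*, 2023.

[15] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, vol. 41, 1936.

[16] C.-T. Lin, "Structural controllability," *IEEE Transactions on Automatic Control*, vol. 19, 1974.

[17] A. Sard, "The measure of the critical values of differentiable maps," *Bulletin of the American Mathematical Society*, vol. 48, 1942.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, 1971.
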